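# Frequency violations under the average RoCoF metric: limits to efficient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling power disturbances conditionally on a rate of change of frequency (RoCoF) violation shows how a grid is likely to fail. Moriarty, Vogrinc and Zocca introduced the ghost sampler for this purpose. They applied it to the maximum nodal RoCoF and suggested that the time-averaged absolute RoCoF could be treated similarly. We show that, in their linearized model with Gaussian disturbances, the two metrics differ in worst-case complexity. A known method generates violations of the time-sampled maximum metric in polynomially many trials. For the average metric no polynomial-time sampler exists unless NP ⊆ BPP, even with identical machines, i.i.d. disturbances and a complete network of almost equal susceptances.

When correlations are allowed we find the exact approximation threshold. Far in the tail, the logarithm of the violation probability $p$ can be approximated within any factor above $\pi/2$, in randomized time polynomial in the input length and the stiffness of the dynamics. Any factor below $\pi/2$ is NP-hard, already on uniform rings. Under the randomized Gap Exponential Time Hypothesis there is also a $c>0$ such that no sampler for these rings runs in time $p^{-c}$ times a polynomial. The hard instances have very stiff lines and extremely small $p$.

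## I. INTRODUCTION

Protection relays respond to the frequency at their own bus, so a disturbance can disconnect a generator while the system frequency remains acceptable. Such events are rare, and it is useful to be able to simulate their typical causes directly. Moriarty, Vogrinc and Zocca [1] posed this task as sampling from the complement of a convex safe region. They proved a law of large numbers for a Metropolis–Hastings chain, the ghost sampler, whose proposals pass through that region. The method was generalized in [2], and rare-event sampling of this kind has since been used to study load-altering attacks [3]. A large deviations analysis of frequency disruptions is given in [4].

Two metrics appear in [1]: the maximum absolute RoCoF over a time window, and its average over the window. For the system frequency, under the proportionality assumptions of [5], both lead to a safe region bounded by two hyperplanes. For nodal frequencies only the maximum is developed. The average is left for future work, with the suggestion that a similar treatment applies [1, Section IV].

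In this paper we ask how far that extension can go. For Gaussian disturbances the time-sampled maximum metric is tractable, by the method of Karp and Luby [6] that was brought to power systems in [7]. We prove that replacing the maximum by the average makes sampling NP-hard. The bound holds for all algorithms, so it also limits any efficient tuning of the ghost sampler. To our knowledge no complexity lower bound was previously known for sampling in this model.

We exhibit two separate sources of hardness. The first is the network alone: Theorem 8 uses i.i.d. disturbances, identical machines and susceptances that are almost equal. The second is correlation alone: Theorem 10 uses a uniform ring. In the second case the lower bound on approximation matches an algorithm valid for all networks (Theorem 4).

The constant $\pi/2$ comes from the little Grothendieck problem, for which Nesterov [8] gave the algorithm and Briët, Regev and Saket [9] proved optimal hardness. Those results concern arbitrary matrices, as does the hardness of quadratic optimization over unit complex numbers [10]. Our contribution is to produce hard instances from swing dynamics. This is most delicate in the i.i.d. case, where our networks leave only the Laplacian spectrum free to encode an instance. We borrow two ideas: placing a graph on integers with distinct differences, as was done for circulant graphs in [11], and viewing a ring of machines as a wave medium [12]. Reading an optimum off a low-temperature sample is a standard device.

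## II. MODEL DESCRIPTION

We use the model of [1]. A network has $n$ buses, positive diagonal inertia and damping matrices $M$ and $D$, and a Laplacian $L$ weighted by the line susceptances $B_{ij}$. After a step disturbance $u\in\mathbb R^n$ the frequency deviations satisfy
$$M\ddot\omega+D\dot\omega+L\omega=0,\qquad \omega(0)=0,\quad \dot\omega(0)=M^{-1}u. \tag{1}$$
The average metric on the window $[0,\epsilon]$ and its time-sampled version are
$$F(u)=\max_j\frac1\epsilon\int_0^\epsilon|\dot\omega_j(t)|\,dt,\qquad F_N(u)=\max_j\frac1N\sum_{k=0}^{N-1}\Big|\dot\omega_j\Big(\frac{k\epsilon}N\Big)\Big|.$$
For a threshold $r>0$ the safe region is $K=\{u:F(u)\le r\}$.

The disturbance has law $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_\Sigma=\|\Sigma^{-1/2}u\|$. The violation probability, the *gain* and the *reliability index* [13] are
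$$p=\mathbb P[u\notin K],\qquad \kappa=\max_{\|u\|_\Sigma=1}F(u),\qquad \beta=r/\kappa.$$
Thus $\beta$ is the distance from the origin to the most likely violation.

All data are rational. The *size* of an instance is its bit length plus the stiffness
$$\Lambda=1+\epsilon\sqrt{nM_{\max}/M_{\min}}\,\Big(\|M^{-1}D\|+\|M^{-1/2}LM^{-1/2}\|^{1/2}\Big).$$
Polynomial time is measured in this size, so an algorithm may resolve every oscillation in the window. To approximate a positive quantity within a factor $C$ means to return a value between it and $C$ times it.

**Definition 1.** A *sampler* is a randomized algorithm whose output $\hat u$ can be coupled with a vector $U$, distributed as $u$ given $u\notin K$, so that $\|\hat u-U\|_\Sigma\le1$ with probability at least $3/4$.

This is a weak requirement. It is met by rounding the output of any method that comes within total variation distance $1/4$ of the target.

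In the lower bounds we fix arbitrary positive rationals $\gamma,\epsilon,r$ and take $M=I$ and $D=\gamma I$. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on these three numbers.

Section III relates sampling to $\beta$ and gives the upper bounds. Sections IV and V treat independent and correlated disturbances, and Section VI returns to the ghost sampler. Proofs are collected in the Appendix.

## III. Reliability index

Consider first the maximum metric on a grid of $N+1$ times, as in [1]. Its violation set is a union of $2n(N+1)$ half-spaces. Choose one with probability proportional to its Gaussian measure, draw $u$ conditionally on it, and accept with probability one over the number of half-spaces containing $u$. In exact arithmetic this yields an exact sample after at most $2n(N+1)$ trials on average [6], [7].

The average metric can also be discretized, but the resulting polytope is described by $n2^N$ inequalities.

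**Lemma 2.** For every $u$ we have $F(u)\ge\|M^{-1}u\|_\infty/(2\Lambda)$ and $|F_N(u)-F(u)|\le2\Lambda^2F(u)/N$. If $M=I$, then $F(u)$ and $F_N(u)$ are at most $\|u\|$.

In particular $F$ is a norm. The next lemma shows that a single sample reveals the reliability index.

**Lemma 3.** Let $f$ be a norm on $\mathbb R^n$ and $g$ a standard Gaussian vector. Let $\Pi$ be the orthogonal projection onto a subspace $V$ of dimension $k\geq1$. Put $\kappa_0=\max\{f(x):x\in V,\|x\|=1\}$ and $b=r/\kappa_0$, and suppose that
$$f(x)\le\frac{\kappa_0\|x\|}{\sqrt n+b+3}\qquad\text{for all }x\perp V.$$
Then $\mathbb P[f(g)>r]\ge\sqrt{2/\pi}\,e^{-(b+1)^2/2}$. Conditionally on $f(g)>r$, with probability at least $0.95$,
$$b-1\le\|\Pi g\|\le b+\sqrt k+3.$$

Take $V=\mathbb R^n$ and $f(g)=F(\Sigma^{1/2}g)$. Every sampler then satisfies
$$\mathbb P\big[\beta-2\le\|\hat u\|_\Sigma\le\beta+\sqrt n+4\big]\ge0.7. \tag{2}$$
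A violation requires $\|u\|_\Sigma>\beta$, so Gaussian concentration also gives, for $\beta\ge\sqrt n$,
$$\tfrac12(\beta-\sqrt n)^2\le\log(1/p)\le\tfrac12(\beta+1)^2+1. \tag{3}$$
Combining Lemma 2 with Nesterov's rounding gives the following upper bound.

**Theorem 4.** Let $0<\delta<1/2$. For every network and covariance, a randomized algorithm running in time polynomial in the size and $1/\delta$ finds, with probability at least $0.99$, a disturbance $u\notin K$ with
$$\|u\|_\Sigma\le\big(\sqrt{\pi/2}+\delta\big)\beta.$$
If $\beta\ge\sqrt n/\delta$, this approximates $\log(1/p)$ within a factor $\pi/2+O(\delta)$.

## IV. Independent disturbances

Call a network *near-uniform* if it has the following properties:

- $n$ is a power of two, $M=I$ and $D=\gamma I$;
- every pair of buses is joined by an integer susceptance in $[n^5-n^4,\,n^5+n^4]$;
- with the buses labelled by $\mathbb Z_2^{\log_2n}$, the susceptance $B_{xy}$ depends only on $x+y$.

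All buses of such a network are equivalent, and $\Lambda=O(n^{7/2})$. Complete graphs are natural here, since Kron reduction typically produces them.

The small differences between susceptances suffice to prescribe the envelope of the oscillations. For a probability vector $\mu\in\mathbb R^m$ and frequencies $\zeta\in\mathbb R^m$, define
$$\kappa_*(\mu,\zeta)=\max_{y\in\mathbb R^m,\ \|y\|=1}\ \frac1\epsilon\int_0^\epsilon e^{-\gamma t/2}\Big|\sum_{l=1}^m\sqrt{\mu_l}\,y_l\,e^{\mathrm i\zeta_lt}\Big|\,dt.$$

**Lemma 5.** Let $n\ge8+4\max_l|\zeta_l|$ be a power of two. Given $\mu$ and $\zeta$ to accuracy $n^{-3}$, one can construct in time polynomial in $n$ and $m$ a near-uniform network whose gain for $\Sigma=I$ satisfies
$$\big|\kappa-\tfrac2\pi\kappa_*(\mu,\zeta)\big|\le C\sqrt{m/n}.$$

By duality, $\kappa_*^2$ is the maximum of a quadratic form whose kernel depends only on time differences, apart from the damping weights. We encode graph colouring in such a form by using the two ends of the window to hold most variables fixed.

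Given an integer $P$ and reals $c_0,\dots,c_{8P}$, put $T=4P+\frac12$ and $w(\tau)=e^{-\gamma\epsilon|\tau|/(2T)}$. For $|s|\le\frac12$ define
$$Q_s(z)=\sum_{x,y=-4P}^{4P}c_{|x-y|}\,w(x+s)\,w(y+s)\,z_x\bar z_y.$$
A vector is *unimodular* if all its entries have modulus one. Below, "computable" means computable in polynomial time to any prescribed inverse polynomial accuracy.

**Lemma 6.** Let $\Gamma$ be a connected graph with at least one edge. There are $P$, $(c_d)$, $\Delta>0$ and a function $\Theta(s)\ge\Delta$ with the following properties.

1. $P$, $|c_d|$ and $1/\Delta$ are polynomially bounded, and $c_0\ge1+2\sum_{d\ge1}|c_d|$. These numbers and $\bar\Theta=\int_{-1/2}^{1/2}\Theta(s)\,ds$ are computable.
2. If $\Gamma$ is 3-colourable, some unimodular $z^*$ with $z^*_{-x}=\overline{z^*_x}$ has $Q_s(z^*)=\Theta(s)$ for all $s$.
3. Otherwise $Q_s(z)\le\Theta(s)-\Delta$ for all $s$ and all unimodular $z$.

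**Lemma 7.** For such a graph there are computable $\mu,\zeta$ and $0\le\kappa_-<\kappa_+\le1$, with $m$, $\max_l|\zeta_l|$ and $1/(\kappa_+-\kappa_-)$ polynomially bounded, such that $\kappa_*\ge\kappa_+$ if $\Gamma$ is 3-colourable and $\kappa_*\le\kappa_-$ otherwise.

Together with (2), these lemmas give our first lower bound.

**Theorem 8.** Consider near-uniform networks with i.i.d. disturbances $u_j\sim\mathcal N(0,r^2/n^4)$.

1. Unless NP ⊆ BPP, there is no polynomial-time sampler for this class.
2. It is NP-hard to approximate $p$ within a factor $2^n$ on this class.

Both statements also hold with $F_N$ in place of $F$, for $N=n^8$.

## V. Correlated disturbances on a ring

For an integer $v\ge2$, the *uniform ring* has $n=v^3$ buses on a cycle, $M=I$, $D=\gamma I$ and all susceptances equal to $v^8$. A disturbance travels around it as a wave, so one bus sees the spatial profile of the disturbance as a function of time. Put $\bar w=\epsilon^{-1}\int_0^\epsilon e^{-\gamma t/2}dt$.

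**Lemma 9.** Let $A\in\mathbb Q^{k\times m}$, $0<\delta<1$ and $v\ge Ck^2/\delta$. In time polynomial in $v$ and the bit length of $A$, one can compute $S\in\mathbb Q^{n\times m}$ such that on the uniform ring
$$(1-\delta)\,\bar w\,\|Ag\|_1\le F(Sg)\le(1+\delta)\,\bar w\,\|Ag\|_1\qquad\text{for all }g\in\mathbb R^m.$$

We combine this with two external statements. The first is [9, Theorem 1.3]: for every $\delta>0$, it is NP-hard to approximate $\|A\|_{2\to1}=\max_{\|g\|=1}\|Ag\|_1$ within a factor $\sqrt{\pi/2}-\delta$.

The second is a hypothesis, the randomized Gap Exponential Time Hypothesis (Gap-ETH) [14], [15]. It asserts that for some $\alpha,\delta_0>0$, no randomized algorithm running in time $O(e^{\alpha m})$ distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\delta_0m$ clauses.

**Theorem 10.** Consider uniform rings, with a positive definite covariance $\Sigma$ as part of the input.

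1. For every fixed $\delta>0$, it is NP-hard to approximate $\beta$ within a factor $\sqrt{\pi/2}-\delta$, or $\log(1/p)$ within a factor $\pi/2-\delta$. This holds even when $\beta\ge n$.
2. Under randomized Gap-ETH there is a $c>0$ such that no sampler has expected running time at most $\mathrm{poly}(\text{size})\cdot p^{-c}$.

Both statements also hold with $F_N$ in place of $F$, for $N=n^8$.

Any violation with $\|u\|_\Sigma\le C\beta$ approximates $\beta$ within the factor $C$. Hence neither constant in Theorem 4 can be lowered unless NP ⊆ BPP. Crude Monte Carlo takes $1/p$ trials on average, so by part 2 it is optimal in the worst case up to the constant in the exponent, assuming Gap-ETH.

## VI. Implications for ghost sampling

Under the average metric, $K$ is compact and convex. It is therefore ray-bounded in the sense of [1], and the law of large numbers proved there still holds for strictly positive proposals. For $F_N$ the individual steps are also cheap, since $F_N$ is piecewise linear along a line.

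The obstacle is the number of steps. Suppose that an implementation could be initialized, tuned and run in polynomial time, and that it reached the accuracy of Definition 1 on every near-uniform network. Theorem 8 would then give NP ⊆ BPP. The same conclusion applies to the skipping sampler [2], to splitting methods and to adaptive schemes.

These are worst-case statements. Our networks oscillate many times within the window, and their violation probabilities are exponentially small in a power of $n$. Some extreme rarity is unavoidable, since crude Monte Carlo is efficient when $1/p$ is polynomial. The position of the absolute value also matters. The net change $|\omega_j(\epsilon)-\omega_j(0)|/\epsilon$ leads to only $2n$ half-spaces and is covered by the method of Section III.

## VII. CONCLUSIONS

For the system frequency in [1], the maximum and average RoCoF metrics are equally simple. For nodal frequencies they are not: sampling Gaussian violations of the average metric is NP-hard, even for a highly symmetric grid with i.i.d. disturbances. When correlations are allowed, the best polynomial-time approximation factor for the exponent of very rare violations is $\pi/2$, unless NP ⊆ BPP.

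Our reduction for i.i.d. disturbances has only an inverse polynomial relative gap, and we do not determine the approximation threshold in that case. It would also be of interest to understand sparse networks with independent disturbances.

## REFERENCES

[1] J. Moriarty, J. Vogrinc and A. Zocca. Frequency violations from random disturbances: an MCMC approach. arXiv:1803.08522, 2018.

[2] J. Moriarty, J. Vogrinc and A. Zocca. A Metropolis-class sampler for targets with non-convex support. arXiv:1905.09964.

[3] M. P. Goodridge, S. Lakshminarayana and A. Zocca. Uncovering load-altering attacks against N-1 secure power grids: a rare-event sampling approach. arXiv:2307.08788.

[4] B. Patch and B. Zwart. Analyzing large frequency disruptions in power systems using large deviations theory. arXiv:2002.12671.

[5] F. Paganini and E. Mallada. Global performance metrics for synchronization of heterogeneously rated power systems: the role of machine models and inertia. arXiv:1710.07195.

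[6] R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *Proc. FOCS*, 1983.

[7] A. B. Owen, Y. Maximov and M. Chertkov. Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Stat.* 13:231–254, 2019.

[8] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9:141–160, 1998.

[9] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.

[10] S. Zhang and Y. Huang. Complex quadratic optimization and semidefinite programming. *SIAM J. Optim.* 16:871–890, 2006.

[11] B. Codenotti, I. Gerace and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra Appl.* 285:123–142, 1998.

[12] J. S. Thorp, C. E. Seyler and A. G. Phadke. Electromechanical wave propagation in large electric power systems. *IEEE Trans. Circuits Syst. I* 45:614–622, 1998.

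[13] A. M. Hasofer and N. C. Lind. Exact and invariant second-moment code format. *J. Eng. Mech. Div.* 100:111–121, 1974.

[14] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[15] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *Proc. ICALP*, 2017.

## APPENDIX

*Proof of Lemma 2:* Let $\tilde L=M^{-1/2}LM^{-1/2}$ and $\xi=(M^{1/2}\dot\omega,\ \tilde L^{1/2}M^{1/2}\omega)$. By (1),
$$\dot\xi=\mathcal A\xi,\qquad \mathcal A=\begin{bmatrix}-M^{-1}D&-\tilde L^{1/2}\\ \tilde L^{1/2}&0\end{bmatrix}.$$
Since $\mathcal A+\mathcal A^T\preceq0$, the norm $\|\xi(t)\|$ is nonincreasing. This proves the last assertion.

Put $a=\|M^{-1}u\|_\infty$. Then $\|\xi(t)\|\le a\sqrt{nM_{\max}}$, so $|\ddot\omega_j(t)|\le\Lambda a/\epsilon$ for all $j$ and $t$. At a bus attaining $a$ we have $|\dot\omega_j(t)|\ge a(1-\Lambda t/\epsilon)$, which gives $F(u)\ge a/(2\Lambda)$. Each Riemann sum in $F_N$ has error at most $\Lambda a/N\le2\Lambda^2F(u)/N$. ∎

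*Proof of Lemma 3:* By the Hahn–Banach theorem there is a vector $a$ with $\|a\|\ge\kappa_0$ and $|\langle a,x\rangle|\le f(x)$ for all $x$. Hence
$$\mathbb P[f(g)>r]\ge\mathbb P[b<|g_1|<b+1]\ge\sqrt{2/\pi}\,e^{-(b+1)^2/2}.$$
By Gaussian concentration, each of the events $\|\Pi g\|>\sqrt k+b+3$ and $\|g-\Pi g\|>\sqrt n+b+3$ has probability at most $e^{-(b+3)^2/2}$. The conditional probability of their union is thus at most $\sqrt{2\pi}\,e^{-2b-4}<0.05$. Outside this union, $r<f(g)\le\kappa_0\|\Pi g\|+\kappa_0$. ∎

*Proof of Theorem 4:* It suffices to lose $O(\delta)$ in place of $\delta$, for small $\delta$. Take $N=\lceil2\Lambda^2/\delta\rceil$ and write $F_N(u)=\max_j\|H_ju\|_1$, with $H_j\in\mathbb R^{N\times n}$.

Replace each $H_j$ by a rational approximation and call the resulting function $\tilde F$. By Lemma 2, polynomially many bits suffice to ensure $|\tilde F-F|\le2\delta F$. They can be computed from the Taylor series of the solution of (1), because $\epsilon\|\mathcal A\|\le\Lambda$.

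With $Q_j=H_j\Sigma H_j^T$, duality gives
$$\max_{\|u\|_\Sigma=1}\|H_ju\|_1^2=\max_{s\in\{\pm1\}^N}s^TQ_js.$$
For a positive semidefinite matrix, random hyperplane rounding of the semidefinite relaxation achieves at least $2/\pi$ of this maximum in expectation [8]. After $O(1/\delta)$ repetitions at each bus, the best pair $(j,s)$ therefore satisfies $s^TQ_js\ge(2/\pi-O(\delta))\kappa^2$ with probability at least $0.99$.

The vector $u=\Sigma H_j^Ts$ has $\|u\|_\Sigma^2=s^TQ_js\le\tilde F(u)$. Rescale it so that $\tilde F(u)=(1+3\delta)r$. Then $u\notin K$ and $\|u\|_\Sigma\le(\sqrt{\pi/2}+O(\delta))\beta$. The last assertion follows from (3). ∎

We next record the response of a single mode. If $M=I$, $D=\gamma I$ and $Lu=\lambda u$, then $\dot\omega(t)=h(t,\lambda)u$. Here $h=\dot y$, where $\ddot y+\gamma\dot y+\lambda y=0$, $y(0)=0$ and $\dot y(0)=1$. Energy decay gives $|h|\le1$. For $\lambda\ge\gamma^2$ and $\nu=\sqrt{\lambda-\gamma^2/4}$ we have $h=e^{-\gamma t/2}(\cos\nu t-\frac\gamma{2\nu}\sin\nu t)$. Consequently, for all $\lambda>0$ and $t\in[0,\epsilon]$,
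$$\big|h(t,\lambda)-e^{-\gamma t/2}\cos(\sqrt\lambda\,t)\big|\le C/\sqrt\lambda. \tag{4}$$

*Proof of Lemma 5:* By rounding, choose integers $n_l\ge0$ with $\sum_ln_l=n-1$ and $\sum_l|n_l/n-\mu_l|\le Cm/n$. Choose multiples $\lambda_l$ of $n$ with $|\lambda_l-(n^3+\zeta_l)^2|\le n$. Then
$$|\lambda_l-n^6|\le n^4,\qquad |\sqrt{\lambda_l}-n^3-\zeta_l|\le2/n^2.$$

Let $\chi_a(x)=(-1)^{a\cdot x}$ be the characters of $\mathbb Z_2^{\log_2n}$. Split the nonzero indices $a$ into classes of sizes $n_l$, and set $\lambda(a)=\lambda_l$ on class $l$. Define $L=n^{-1}\sum_{a\ne0}\lambda(a)\chi_a\chi_a^T$. Its rows sum to zero. For $x\ne y$ we have $\sum_{a\ne0}\chi_a(x+y)=-1$, so
$$B_{xy}=-L_{xy}=n^5-\frac1n\sum_{a\ne0}\big(\lambda(a)-n^6\big)\chi_a(x+y).$$
This is an integer within $n^4$ of $n^5$, and the network is near-uniform.

Fix a bus $x$. Expand $u$ in the orthonormal basis $\chi_a/\sqrt n$ and group the terms by class. The traces $\dot\omega_x$ obtained from $\|u\|\le1$ are exactly the functions
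$$n^{-1/2}y_0\,h(t,0)+\sum_l\sqrt{n_l/n}\;y_l\,h(t,\lambda_l),\qquad y_0^2+\|y\|^2\le1.$$
We have $\sum_l(\sqrt{n_l/n}-\sqrt{\mu_l})^2\le Cm/n$. By Cauchy–Schwarz and (4), each trace is therefore uniformly within $C\sqrt{m/n}$ of $\operatorname{Re}(e^{\mathrm in^3t}G(t))$, where
$$G(t)=e^{-\gamma t/2}\sum_l\sqrt{\mu_l}\,y_l\,e^{\mathrm i\zeta_lt}.$$
The function $G$ is bounded by $1$ and has Lipschitz constant $O(n)$. Freezing it on each period of $e^{\mathrm in^3t}$ gives
$$\int_0^\epsilon\big|\operatorname{Re}(e^{\mathrm in^3t}G(t))\big|\,dt=\frac2\pi\int_0^\epsilon|G(t)|\,dt+O(n^{-2}).$$
Maximizing over $y$ completes the proof. ∎

*Proof of Lemma 6:* **Step 1: colourings.** Let $\Gamma$ have $E$ edges. For each edge add a new vertex joined to both endpoints. The resulting graph $\Gamma'$, on vertices $1,\dots,k$, is an edge-disjoint union of $E$ triangles. For unimodular $z\in\mathbb C^k$ put
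$$\Phi(z)=\sum_{ab\in\Gamma'}|z_a-z_b|^2=9E-\sum_{abc}|z_a+z_b+z_c|^2,$$
where the last sum is over those triangles. A 3-colouring of $\Gamma$ extends to $\Gamma'$, and using cube roots of unity as colours gives $\Phi=9E$.

Put $\Delta=1/(16k^2)$ and suppose that $\Phi(z)>9E-\Delta$. For each edge $ab$ of $\Gamma$, the angle $\vartheta\in[0,\pi]$ between $z_a$ and $z_b$ satisfies $|2\cos(\vartheta/2)-1|<1/(4k)$. Hence $|\vartheta-2\pi/3|\le1/(2k)$. Rotate $z$ so that one vertex of $\Gamma$ has value $1$. Following a spanning tree, every vertex of $\Gamma$ lies within angle $1/2$ of a cube root of unity. Adjacent vertices are more than angle $1$ apart, so their roots differ. Thus $\Phi\le9E-\Delta$ everywhere if $\Gamma$ is not 3-colourable.

**Step 2: coefficients.** Put $P=10k^3$ and $q=e^{-\gamma\epsilon/(2T)}$, so that $w(\tau)=q^{|\tau|}$. Define
$$x_a=P-2k^2a-a^2\in[7k^3,P),\qquad Z=\{\pm x_1,\dots,\pm x_k\}.$$
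The sum $x_a+x_b$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$. The positive differences of the $x_a$ are therefore distinct, and they are less than $3k^3$.

Call a site $x\in\{-4P,\dots,4P\}$ *inner* if $|x|\le P$ and *outer* otherwise. We define $c_d$ on three ranges of lags, using integers $W,W'$ chosen in Step 4.

- *Short lags, $1\le d<3P$.* Set $c_{|x_a-x_b|}=-q^{-x_a-x_b}$ for each edge $ab$ of $\Gamma'$, and $c_d=0$ otherwise. Let $b_a=\sum_yc_{|y-x_a|}q^y$, summed over sites $y\notin Z$ with $|y-x_a|<3P$. Only sites $y\ge1$ contribute.
- *Medium lags, $3P\le d\le5P$.* Set $c_d=q^{-d}(\Psi(d)-\Psi(d-1))$, where $\Psi(3P-1)=0$ and
$$\Psi(4P+x)=W\ \ (x\text{ inner},\ x\notin Z),\qquad \Psi(4P+x_a)=0,\qquad \Psi(4P-x_a)=-q^{-x_a}b_a.$$
- *Long lags, $5P<d\le8P$.* Set $c_d=W'$.

Finally let $c_0=1+2\sum_{d\ge1}|c_d|$. For unimodular $z$,
$$\mathcal E_s(z):=Q_s(\mathbf 1)-Q_s(z)=\sum_{x<y}c_{y-x}\,w(x+s)\,w(y+s)\,|z_x-z_y|^2.$$
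We call the coefficient of $|z_x-z_y|^2$ the weight of the pair.

**Step 3: vectors equal to one outside $Z$.** Long lags join only outer sites. Medium lags join an inner site $x$ only to outer sites. Summing separately over its right and left neighbours, the total weight of these pairs telescopes to
$$w(x+s)\big[q^{x+s}\Psi(4P-x)+q^{-x-s}\Psi(4P+x)\big]. \tag{5}$$
For $x\notin Z$ this is at least $W$. For $x=\pm x_a$ it equals $-w(x+s)q^{\pm s}b_a$. This exactly cancels the total weight of the short lags joining $\pm x_a$ to sites outside $Z$.

Within $Z$, the only pairs of nonzero weight are $(x_a,x_b)$ and $(-x_a,-x_b)$ for edges $ab$ of $\Gamma'$. Their weights are $-q^{2s}$ and $-q^{-2s}$ respectively. So if $z=1$ outside $Z$, and $z^\pm_a=z_{\pm x_a}$, then
$$-\mathcal E_s(z)=q^{2s}\Phi(z^+)+q^{-2s}\Phi(z^-). \tag{6}$$
Define $\Theta(s)=Q_s(\mathbf 1)+9E(q^{2s}+q^{-2s})$. The form $Q_s$ is positive semidefinite by the choice of $c_0$, so $\Theta\ge\Delta$. Taking $z^+$ to be a colouring and $z^-$ its conjugate proves part 2.

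**Step 4: arbitrary vectors.** Put
$$C_1=64P\sum_{1\le d<3P}|c_d|,\qquad C_2=64P\sum_{1\le d\le5P}|c_d|.$$
The number $C_1$ does not depend on $W$, and $C_2$ does not depend on $W'$. Choose first $W\ge C_1^2/(2\Delta)$ and then $W'\ge e^{\gamma\epsilon}C_2^2/\Delta$, both polynomially bounded.

Moving each coordinate along the unit circle by a distance at most $\delta$ changes each $|z_x-z_y|^2$ by at most $8\delta$. It therefore changes the short-lag part of $\mathcal E_s$ by at most $C_1\delta$, and the short and medium parts together by at most $C_2\delta$.

Let $z$ be unimodular, rotated so that $z_{4P}=1$, and put $\delta_1=\max_{x\text{ outer}}|z_x-1|$. Every outer site is joined to $4P$ by at most two long lags, passing through $-4P$ if necessary. Since $w\ge e^{-\gamma\epsilon/2}$, the long-lag part of $\mathcal E_s(z)$ is at least $e^{-\gamma\epsilon}W'\delta_1^2/2$. Reset all outer coordinates to $1$ and call the result $z'$. Then
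$$\mathcal E_s(z)-\mathcal E_s(z')\ge\tfrac12e^{-\gamma\epsilon}W'\delta_1^2-C_2\delta_1\ge-\Delta/2.$$
Let $\delta_2$ be the largest value of $|z_x-1|$ over inner sites outside $Z$. Reset these coordinates to $1$ as well, obtaining $z''$. By (5),
$$\mathcal E_s(z')-\mathcal E_s(z'')\ge W\delta_2^2-C_1\delta_2\ge-\Delta/2.$$
If $\Gamma$ is not 3-colourable, then (6) and Step 1 give
$$-\mathcal E_s(z)\le(q^{2s}+q^{-2s})(9E-\Delta)+\Delta\le9E(q^{2s}+q^{-2s})-\Delta,$$
which is part 3.

For part 1, note that $q^{-d}\le e^{\gamma\epsilon}$ for $d\le8P$, so all coefficients are polynomially bounded. The coefficients are explicit sums of exponentials, and $\bar\Theta$ is a sum of polynomially many integrals of exponentials. They are therefore computable. ∎

*Proof of Lemma 7:* Take the data of Lemma 6. Put $R=16P+1$ and, for $0\le\nu<R$,
$$\theta_\nu=\frac{2\pi\nu}R,\qquad \hat c_\nu=\frac1{Rc_0}\Big(c_0+2\sum_{d=1}^{8P}c_d\cos d\theta_\nu\Big)>0.$$
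Fourier inversion gives $\sum_\nu\hat c_\nu e^{-\mathrm i\theta_\nu d}=c_{|d|}/c_0$ for $|d|\le8P$. In particular $\sum_\nu\hat c_\nu=1$.

For an integer $J$ to be chosen, let $J'=2J+1$. Use the weights and frequencies
$$\mu_{\nu l}=\hat c_\nu/J',\qquad \zeta_{\nu l}=(T/\epsilon)(\theta_\nu+2\pi l),\qquad |l|\le J.$$
For real $y$, the function $G_y(\tau)=\sum_{\nu,l}\sqrt{\mu_{\nu l}}\,y_{\nu l}\,e^{\mathrm i(\theta_\nu+2\pi l)\tau}$ satisfies $G_y(-\tau)=\overline{G_y(\tau)}$. Substituting $\tau=Tt/\epsilon$ gives
$$2T\kappa_*=\max_{\|y\|=1}\int_{-T}^Tw|G_y|\,d\tau=\sup_{f}\max_{\|y\|=1}\int_{-T}^Twf\,\overline{G_y}\,d\tau.$$
Here $f$ ranges over measurable functions with $|f|=1$ and $f(-\tau)=\overline{f(\tau)}$ almost everywhere.

For such an $f$ and $|s|<\frac12$, define
$$X_\nu(s)=\sqrt{\hat c_\nu}\sum_{x=-4P}^{4P}w(x+s)f(x+s)e^{-\mathrm i\theta_\nu(x+s)}.$$
Its Fourier coefficients on $(-\frac12,\frac12)$ are
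$$\hat X_\nu(l)=\sqrt{\hat c_\nu}\int_{-T}^Tw(\tau)f(\tau)e^{-\mathrm i(\theta_\nu+2\pi l)\tau}d\tau,$$
and they are real by the symmetry of $f$. Maximizing over $y$ yields
$$4T^2J'\kappa_*^2=\sup_f\sum_\nu\sum_{|l|\le J}|\hat X_\nu(l)|^2. \tag{7}$$
By Parseval's identity and the inversion formula above,
$$\sum_\nu\sum_{l\in\mathbb Z}|\hat X_\nu(l)|^2=\frac1{c_0}\int_{-1/2}^{1/2}Q_s\big((f(x+s))_x\big)\,ds. \tag{8}$$

If $\Gamma$ is not 3-colourable, (7) is therefore at most $(\bar\Theta-\Delta)/c_0$.

If it is 3-colourable, take $f(x+s)=z_x^*$, which has the required symmetry. Then (8) equals $\bar\Theta/c_0$. Each $X_\nu$, extended periodically, has total variation at most $CT\sqrt{\hat c_\nu}$ per period. Hence $|\hat X_\nu(l)|\le CT\sqrt{\hat c_\nu}/|l|$, and the terms with $|l|>J$ contribute at most $CT^2/J$ to (8).

Define
$$\kappa_+^2=\frac{\bar\Theta-\Delta/2}{4T^2J'c_0},\qquad \kappa_-^2=\frac{\bar\Theta-\Delta}{4T^2J'c_0}.$$
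Choose $J$ polynomially large, so that $CT^2/J\le\Delta/(2c_0)$ and $\kappa_+\le1$. These are the required thresholds, and $\kappa_+-\kappa_-\ge(\kappa_+^2-\kappa_-^2)/2$ is at least an inverse polynomial. ∎

*Proof of Theorem 8:* Deciding 3-colourability of connected graphs is NP-complete. Given such a graph, apply Lemma 7 and then Lemma 5. Take $n$ polynomially large, so that the error in Lemma 5 is at most $(\kappa_+-\kappa_-)/8$ and $\kappa_+-\kappa_-\ge8/\sqrt n$.

Let $\kappa_1$ be the gain of the resulting network for $\Sigma=I$. Using $F_N$ with $N=n^8$ changes it by $O(1/n)$, by Lemma 2. For either metric, and $n$ large, we can thus compute rationals $0<a_-<a_+\le1$ with $a_+-a_-\ge1/\sqrt n$ such that $\kappa_1\ge a_+$ for colourable graphs and $\kappa_1\le a_-$ for the others.

With variance $r^2/n^4$ we have $\beta=n^2/\kappa_1$. Put $b=n^2/a_+\ge n^2$. Then $\beta\le b$ in the colourable case, and $\beta\ge b+n^{3/2}$ otherwise.

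By (2), comparing $\|\hat u\|_\Sigma$ with $b+n^{3/2}/2$ decides colourability with probability at least $0.7$. This proves part 1. By (3), the possible values of $\log(1/p)$ in the two cases are separated by more than $n^3$ for large $n$. This proves part 2. ∎

*Proof of Lemma 9:* For $1\le i\le k$, let $\phi_i$ be the even, 1-periodic, piecewise linear function defined on $[0,\frac12]$ as follows. It vanishes outside $[\frac{i-1}{2k},\frac i{2k}]$, and interpolates the values $0,2k,0,-2k,0$ at five equally spaced points of that interval, including its endpoints. It has mean zero and $\int_0^1|\phi_i|=1$, and its derivative has total variation $O(k^2)$ per period.

For $g\in\mathbb R^m$ put $\phi=\sum_i(Ag)_i\phi_i$ and $a=\|Ag\|_1$. Then $\int_0^1|\phi|=a$ and
$$\phi(\xi)=\sum_{l\ge1}\hat\phi_l\cos2\pi l\xi,\qquad |\hat\phi_l|\le Ck^2a/l^2.$$
Define the rational matrix $S$ by $(Sg)_x=\phi(x/n)$ for $x\in\mathbb Z_n$.

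The vector $(\cos(2\pi lx/n))_x$ is an eigenvector of the ring Laplacian, with eigenvalue $\lambda_l=4v^8\sin^2(\pi l/n)$. So the disturbance $Sg$ gives
$$\dot\omega_x(t)=\sum_{l\ge1}\hat\phi_l\cos(2\pi lx/n)\,h(t,\lambda_l).$$
For $l\le v$ we have $\sqrt{\lambda_l}=2\pi lv+O(v^{-2})$ and $\sqrt{\lambda_l}\ge v$. By (4), $h(t,\lambda_l)=e^{-\gamma t/2}\cos(2\pi lvt)+O(1/v)$ for these $l$. The remaining coefficients satisfy $\sum_{l>v}|\hat\phi_l|\le Ck^2a/v$. Uniformly in $x$ and $t\le\epsilon$, we obtain
$$\dot\omega_x(t)=e^{-\gamma t/2}\,\frac{\phi(x/n+vt)+\phi(x/n-vt)}2+O(k^2a/v).$$

The 1-periodic function $\psi_x(s)=\frac12|\phi(x/n+s)+\phi(x/n-s)|$ has mean $\bar\psi_x\le a$. Equality holds at $x=0$, because $\phi$ is even. The primitive of $\psi_x-\bar\psi_x$ vanishing at $0$ is bounded by $a$, so integration by parts gives
$$\frac1\epsilon\int_0^\epsilon e^{-\gamma t/2}\psi_x(vt)\,dt=\bar w\,\bar\psi_x+O(a/v).$$
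Maximizing over $x$ yields $F(Sg)=\bar wa+O(k^2a/v)$. ∎

*Proof of Theorem 10:* Given $A\ne0$ and a small constant $\delta'>0$, take $S$ from Lemma 9 with $v$ polynomially large. On the ring $\Lambda^2=O(n^{11/3})$. By Lemma 2 we may therefore assume that the conclusion of Lemma 9, with error $\delta'$, holds for both $F$ and $F_N$. The argument below applies to either metric.

Let $\Pi$ be the orthogonal projection onto the range $V$ of $S$. It is rational. For positive rationals $\sigma,\eta$ set
$$\Sigma=\sigma^2\big(SS^T+\eta^2(I-\Pi)\big),\qquad f(g)=F(\Sigma^{1/2}g).$$
The matrix $\Sigma^{1/2}$ maps the unit ball of $V$ onto the image of the unit ball under $\sigma S$. In the notation of Lemma 3, it follows that
$$(1-\delta')\,\sigma\bar w\|A\|_{2\to1}\le\kappa_0\le(1+\delta')\,\sigma\bar w\|A\|_{2\to1}. \tag{9}$$
By Lemma 2, $f(x)\le\sigma\eta\|x\|$ for $x\perp V$. Hence $\kappa_0\le\kappa\le\kappa_0+\sigma\eta$.

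**Part 1.** Choose $\eta\le\delta'\bar w\max_{i,j}|A_{ij}|$, and choose $\sigma$ small enough that $\beta\ge n$. Both have polynomial bit length. By (9), $\beta=r/\kappa$ determines $\|A\|_{2\to1}$ within a factor $1+O(\delta')$. By (3), $\log(1/p)=(1+O(n^{-1/2}))\beta^2/2$. For $\delta'$ small and $n$ large, either of the stated approximations would approximate $\|A\|_{2\to1}$ within a constant factor below $\sqrt{\pi/2}$. This is NP-hard by [9].

**Part 2.** We use the standard reduction of a 3-CNF formula with $m$ clauses to not-all-equal constraints. Introduce a sign for each variable, an auxiliary sign for each clause, and a reference sign $s_0$ representing "false". To a clause with literals $\ell_1,\ell_2,\ell_3$ and auxiliary sign $z$, associate the triples
$$(\ell_1,\ell_2,z),\qquad(-z,\ell_3,s_0).$$
Some choice of $z$ makes both triples nonconstant if and only if the clause is satisfied. One of them can always be made nonconstant.

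Let $A^Ts$ list the three pairwise differences in every triple, so that $A$ has $6m$ columns. A triple contributes $8$ to $\|A^Ts\|^2$ if it is nonconstant, and $0$ otherwise. Therefore
$$\|A\|_{2\to1}^2=\max_s\|A^Ts\|^2=16m-8m_0,$$
where $m_0\le m$ is the least number of violated clauses.

Take $\delta'$ small compared with $\delta_0$, and $\sigma=\sigma_0/m$ for a constant $\sigma_0$. Put $C_0=r/(4\sigma_0\bar w)$. By (9), the number $b=r/\kappa_0$ satisfies
$$b\le(1+\delta_0/16)\,C_0\sqrt m\quad\text{if }m_0=0,\qquad b\ge(1+3\delta_0/16)\,C_0\sqrt m\quad\text{if }m_0\ge\delta_0m,$$
and $b\le2C_0\sqrt m$ in all cases. Fix $\sigma_0$ so small that $C_0\delta_0\ge100$. Choose an inverse polynomial $\eta$ for which the hypothesis of Lemma 3 holds.

That lemma gives $p\ge e^{-C_3m}$ for a constant $C_3$. Since $\dim V\le6m$ and $\Pi$ commutes with $\Sigma$, it also shows that any sampler satisfies
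$$b-2\le\|\Pi\hat u\|_\Sigma\le b+\sqrt{6m}+4$$
with probability at least $0.7$. The two ranges of $b$ are separated by at least $12\sqrt m$, so this statistic distinguishes the two cases.

Suppose the sampler has expected running time at most $\mathrm{poly}(\text{size})\,p^{-c}\le\mathrm{poly}(m)\,e^{cC_3m}$. Stop it after $100$ times the latter bound. By Markov's inequality the resulting test succeeds with probability at least $0.69$. For $c<\alpha/C_3$ this contradicts randomized Gap-ETH. ∎
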